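# Round Trip Lower Bounds for Parallel Tempering with Adaptive Swap Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

With $P$ chains and a fixed rejection rate, the deterministic even-odd (DEO) scheme for parallel tempering has a round trip time of order $P^2$. Deng, Zhang, Feng, Liang and Lin reduced this to $O(P\log P)$ by retrying rejected swaps within a window, and proposed to correct or ignore the resulting bias. We determine how much acceleration is possible at a given bias. Among schedules that react to past swap outcomes with arbitrary memory, consistency of the cold chain alone forces a lower bound that DEO meets with equality. Under equi-acceptance, DEO is therefore optimal up to a factor $1+O(1/P)$. For arbitrary energy-based schemes, the best round trip rate at worst-case bias $\varepsilon$ is $\varepsilon+O(1/P)$, so the best round trip time is $\Theta(\min\{P^2,P/\varepsilon\})$. For large $P$, every sub-quadratic windowed scheme has worst-case bias exactly one, whatever window-wise correction it uses. We also prove a lower bound for a two-mode target with Gibbs kernels, on which the optimal window returns the mode weights of the hottest chain.

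## 1 Introduction

Parallel tempering (PT) simulates the distributions
$$\pi_p(dx)\propto e^{-\beta_pU(x)}\lambda(dx),\qquad \beta_1>\dots>\beta_P,$$
where $U$ is the energy and $\pi_1$ is the target. In each iteration, chain $p$ applies a $\pi_p$-invariant kernel $K_p$, and then some chains exchange states. Put $\delta_p=\beta_p-\beta_{p+1}$. Suppose energies are observed as $\widetilde U=U+\mathcal N(0,\sigma^2)$, with independent noise and $\sigma\ge0$. An attempted swap of *pair $p$*, meaning chains $p$ and $p+1$, is accepted with probability
$$1\wedge \exp\big\{\delta_p(\widetilde U_p-\widetilde U_{p+1})-\delta_p^2\sigma^2\big\}.\tag{1}$$
This is the Metropolis rule if $\sigma=0$, and the bias-corrected rule of Ceperley and Dewing (1999) and Deng et al. (2020) otherwise.

If the pairs are chosen in advance, (1) preserves $\pi_1\otimes\dots\otimes\pi_P$. Deng et al. (2023) obtain much faster round trips by letting the choice depend on earlier outcomes. They observe that this creates a bias, reduce it empirically with a window-wise correction, and leave the theory of that correction open.

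We ask whether any scheme can keep this acceleration and remove the bias. Theorem 1 gives a sharp negative answer for rule (1). Theorem 2 allows every acceptance rule and gives the trade-off between speed and bias. Theorem 3 shows the effect on mode weights.

## 2 Preliminaries

Let $r_p$ be the stationary rejection rate of pair $p$, and put $s_p=1-r_p$ and $\rho_p=r_p/s_p$. *Equi-acceptance* means $r_p\equiv r$, and we then drop the index.

**SEO and DEO.** The stochastic even-odd scheme (SEO) attempts all even pairs or all odd pairs according to a fair coin. DEO alternates between the two (Okabe et al. 2001). Syed et al. (2022, Theorem 1) computed the round trip times
$$T_{\rm DEO}=2P+2P\sum_{p=1}^{P-1}\rho_p,\qquad T_{\rm SEO}=T_{\rm DEO}+2P(P-2).\tag{2}$$

**Windows.** The scheme DEO$_W$ keeps one parity for $W$ iterations, and freezes a pair for the rest of the window once it has swapped. By Deng et al. (2023, Lemma 1), its round trip time is
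$$T_W=2WP+2WP\sum_{p=1}^{P-1}\frac{r_p^W}{1-r_p^W}.\tag{3}$$
Under equi-acceptance, DEO$_\star$ uses $W=\lceil(\log P+\log\log P)/(-\log r)\rceil$ and has $T_W=O(P\log P)$. Earlier schemes that steer replicas along planned routes include convective replica exchange (Spill et al. 2013) and the designed walk (Urano and Okamoto 2015).

**Known limits.** Lingenheil et al. (2009), Syed et al. (2022) and Roberts and Rosenthal (2025) compare specific schemes. The general bound for lifted chains (Chen et al. 1999) permits a square-root speed-up, so it does not exclude linear round trips. We know of no earlier quadratic lower bound that covers history-dependent schemes.

**Model.** Fix the energy laws $\nu_p(du)\propto e^{-\beta_pu}\omega(du)$. A *realization* consists of a state space, a pair $(\lambda,U)$ with $\lambda\circ U^{-1}=\omega$, and $\pi_p$-invariant kernels $K_p$. In Sections 3 and 4, the chains start from $\bigotimes_p\pi_p$ and we assume:

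- **(A1) Regularity.** The measure $\omega$ has no atoms, and its support is an interval that is bounded below.
- **(A2) Efficient local exploration.** For every $x$, if $x'\sim K_p(x,\cdot)$ then $U(x')\sim\nu_p$.

Assumption A2 is the independence assumption behind (2) and (3), in the strong form of Surjanovic et al. (2024).

**Schemes.** A *swap scheme* permutes the $P$ states at the end of each iteration. The permutation may be any function of all energies so far and of independent random numbers. This covers all-pairs exchange, window-wise corrections, threshold rules and adaptive buffers.

A *feedback schedule* is a swap scheme that selects disjoint adjacent pairs and applies (1) to each. The selection may be any function of an independent random seed and all earlier accept/reject outcomes. SEO, DEO and DEO$_W$ are feedback schedules.

By A2, the joint law of the energies and permutations is the same in every realization.

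**Round trips and bias.** Let $I_k^i$ be the chain that holds particle $i$ after iteration $k$, and let $Y_k^i$ be its energy. Thus $Y_k^i$ was drawn in chain $I^i_{k-1}$. A *descent* is a passage of a particle from chain $P$ to chain $1$ with no visit to either in between. Each round trip contains one descent. The round trip rate and time are
$$R=\limsup_{n\to\infty}\frac{\mathbb E[\text{number of descents by iteration }n]}{n},\qquad T=\frac PR .$$
By the renewal theorem, this agrees with (2) and (3).

Let $X_k$ be the state of chain 1 after iteration $k$. The *worst-case bias* is
$$b=\sup\ \limsup_{n\to\infty}\Big|\frac1n\sum_{k=1}^n\mathbb P(X_k\in E)-\pi_1(E)\Big|,\tag{4}$$
where the supremum is over realizations and events $E$. A scheme is *consistent* if the limit superior in (4) vanishes whenever $K_P$ is an exact sampler, that is, $K_P(x,\cdot)=\pi_P$. This asks less than $b=0$, which SEO and DEO satisfy. It does not require detailed balance, a Markov structure, or correctness of the other chains.

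## 3 Optimality of DEO among feedback schedules

### Recording kernels

A local move must refresh the energy, but it may store the previous energy in coordinates on which $U$ does not depend. This resembles the tape in Mandal and Jarzynski's (2012) model of Maxwell's demon. Consistency of the cold chain then constrains what happened at other temperatures.

**Lemma 1.** *Consider a consistent swap scheme. Let $w=(w_0,\dots,w_\ell)$ be a word in $\{1,\dots,P-1\}$ with $w_\ell=1$. For every bounded measurable $g$,*
$$\frac1n\sum_{k=1}^n\sum_{i=1}^P\mathbb E\Big[\big(g(Y_k^i)-\nu_{w_0}(g)\big)\,1_{\{(I^i_k,\dots,I^i_{k+\ell})=w\}}\Big]\longrightarrow0 .$$

The proof is in Appendix A.1. Ordinary targets have room for such a tape. For $U(x)=|x|^2/2$ on $\mathbb R^2$, it can be stored in the digits of the angle.

### Analysis of round trip time

Take a sequence of horizons along which $R$ is attained and the expected fraction of iterations that attempt pair $p$ converges, for every $p$. Call the limits $\varphi_p$.

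**Theorem 1.** *Under A1 and A2, for any $P\ge2$ and $\sigma\ge0$, every consistent feedback schedule satisfies*
$$T\ \ge\ P\Big(\frac1{2\varphi_1}+\frac1{2\varphi_{P-1}}+\sum_{p=1}^{P-1}\frac{\rho_p}{\varphi_p}\Big).\tag{5}$$
*DEO attains equality.*

The proof is in Appendix A.3. Given a particle's past, its swap is accepted with probability $s_p$. Lemma 1 implies that the same holds given its future route to chain 1. Together, these facts force the particle's conditional chance of reaching chain 1 before chain $P$ to fluctuate at every pair. The total fluctuation is fixed by the round trip rate.

Using both time directions to bound crossings goes back to Lyons and Zheng (1988). The identity for the total fluctuation is the committor formula of transition path theory (Metzner et al. 2009).

### Consequences for even-odd schemes

**Corollary 1.** *Every consistent feedback schedule has $T\ge T_{\rm DEO}/2$, and $T\ge T_{\rm DEO}$ if all $\varphi_p\le 1/2$. Under equi-acceptance, with no restriction on the $\varphi_p$,*
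$$T\ \ge\ T_{\rm DEO}-\frac P{1-r}=\Big(1-\frac1{2+2(P-2)r}\Big)T_{\rm DEO}.$$
*Moreover, under equi-acceptance DEO$_W$ is inconsistent for every $W\ge2$ and $P\ge3$.*

The proof is in Appendix A.4. Under equi-acceptance, feedback therefore improves neither the order of the round trip time nor its leading constant.

## 4 Approximation analysis for arbitrary schemes

We now allow any acceptance rule, any permutation and a positive bias. Put
$$\eta=\min_p\|\nu_p-\nu_{p+1}\|_{\rm TV},\qquad C=5\cdot10^5\,\eta^{-7}.$$
The constant is not optimized. If $\sigma=0$, then $r_p=\|\nu_p\otimes\nu_{p+1}-\nu_{p+1}\otimes\nu_p\|_{\rm TV}$, so $\eta\ge\min_pr_p/2$.

**Theorem 2.** *Under A1 and A2, every swap scheme satisfies*
$$R\le b+\frac CP .$$
*Conversely, for each $\varepsilon\in[0,1]$ some swap scheme has $b\le\varepsilon$ and $R=\varepsilon+(1-\varepsilon)P/T_{\rm DEO}$. Hence, for $\sigma=0$ and a fixed equi-rejection rate, the optimal round trip time at bias at most $\varepsilon$ is $\Theta(\min\{P^2,P/\varepsilon\})$.*

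The proof is in Appendix B. The matching scheme simply ignores the energies with probability $\varepsilon$. No use of a bias budget improves on this by more than $C/P$ in the rate.

For windows the conclusion is stronger.

**Corollary 2.** *Run DEO$_W$ with (1) replaced by any fixed function of the pair index and the two observed energies. If $T<P^2/C$, then $b=1$.*

This includes every choice of the window-wise correction $\lambda_W$ of Deng et al. (2023), and their threshold rule with any fixed buffer. It does not contradict their bias estimate, whose constants are unspecified. Table 1 summarizes the results.

| Scheme | Round trip time | Bias |
|---|---|---|
| DEO | $T_{\rm DEO}=\Theta(P^2)$ | $b=0$ |
| DEO$_\star$ | $O(P\log P)$ | $b=1$ for large $P$ (Corollary 2) |
| Any feedback schedule | $\ge(1-O(1/P))\,T_{\rm DEO}$ (Corollary 1) | consistent |
| Best swap scheme | $\Theta(\min\{P^2,P/\varepsilon\})$ (Theorem 2) | $b\le\varepsilon$ |

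*Table 1: Speed and bias for exact energies and a fixed equi-rejection rate.*

## 5 A multi-modal example

The recording kernels are non-reversible, and under A2 they must be. For a reversible kernel, A2 makes the new state independent of the old energy. By induction the selected pairs are then independent of the current states, so feedback causes no bias. We now show that an arbitrarily small departure from A2 restores a lower bound, even for Gibbs kernels.

Fix $\Delta>0$ and $r\in(0,1)$, and put $u=\Delta/(P-1)$. For states $(y,M)\in\mathbb R\times\{\pm1\}$, take $\delta_p\equiv\delta$ and
$$U(y,M)=y-\frac{uM}{2\delta},\qquad \lambda(dy,M)=e^{-\beta_PuM/(2\delta)}\,\mathcal N(0,1)(dy).$$
Choose $\delta$ so that (1), with $\sigma=0$, has rejection rate $r$ for two states in the same mode.

Under $\pi_p$, the variable $y\sim\mathcal N(-\beta_p,1)$ is independent of the mode $M$, whose log-odds are $(P-p)u$. The modes thus have equal weights in chain $P$, while the target mean of $M$ is $\tanh(\Delta/2)$. Every kernel redraws $y$, and only $K_P$ also redraws $M$. We start from independent fair modes.

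Call each initial or redrawn mode a *draw*. Let $L_i$ be the number of the first $n$ iterations after which draw $i$ is in chain 1. Define
$$\Gamma=\limsup_n\frac1n\,\mathbb E\sum_iL_i^2,\qquad \mu=\limsup_n\Big|\frac1n\sum_{k=1}^n\mathbb E\,M(X_k)\Big|.$$
If each draw carried an independent fair $\pm1$ tag, $\Gamma$ would be the asymptotic variance of the average tag in chain 1. So $1/\Gamma$ is the effective number of hot draws delivered per iteration.

**Theorem 3.** *As $P\to\infty$, uniformly over feedback schedules,*
$$\mu^2\le(1+o(1))\,\frac{\Delta^2\,\Gamma}{16\rho P}.$$
*DEO$_\star$ has $\Gamma=O(\log P)$, and hence $\mu=O(\sqrt{(\log P)/P})$.*

The proof is in Appendix C. A schedule that recovers any fixed fraction of the true mean delivers $O(1/P)$ effective draws per iteration, which is the order of the DEO round trip rate. If the true weights are $0.99$ and $0.01$, the weights reported by DEO$_\star$ both tend to $1/2$.

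## 6 Conclusion

At a fixed rejection rate, a swap scheme that is valid for all admissible local kernels needs quadratic round trip time. Among feedback schedules, DEO already has the optimal leading constant. Beyond $O(1/P)$, each unit of round trip rate costs a unit of worst-case bias. These are worst-case statements, and windows can still be accurate for particular targets and kernels. We have not determined the best constant for general energy-based schemes.

## Appendix A: Analysis of round trips

### A.1 Recording one energy

*Proof of Lemma 1.* Use states $(y,z_1,\dots,z_\ell)\in\mathbb R\times[0,1]^\ell$, with $U=y$ and $\lambda=\omega\otimes{\rm Leb}$. Write $z_0=F(y)$, where $F$ is the distribution function of $\nu_{w_0}$. The kernel $K_p$ draws a fresh $y'\sim\nu_p$ and sets, for $1\le t\le\ell$,
$$z_t'=\begin{cases}z_{t-1}&\text{if }p=w_{t-1},\\ \text{a fresh uniform variable}&\text{otherwise.}\end{cases}$$
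The value $z_0$ is copied only when $p=w_0$, and then it is uniform under $\pi_p$. Hence $K_p$ preserves $\pi_p$ and satisfies A2. Since $w$ avoids $P$, the kernel $K_P$ is an exact sampler.

Let $i$ be the particle in chain 1 after iteration $k+\ell$. If $(I_k^i,\dots,I^i_{k+\ell})=w$, its coordinate $z_\ell$ equals $F(Y_k^i)$. Otherwise $z_\ell$ is uniform, conditionally on all energies and permutations.

By uniform approximation, consistency extends from events to bounded measurable functions. Apply it to $g(F^{-1}(z_\ell))-\nu_{w_0}(g)$, which has mean zero under $\pi_1$. ∎

### A.2 The energy after a swap

For a chain $x$ and a pair $p\in\{x-1,x\}$ containing it, let $a_{x,p}(y)$ be the acceptance probability of pair $p$ given that chain $x$ has energy $y$.

**Lemma 2.** *(i) Condition on the seed and on all outcomes of a feedback schedule. The energy in chain $x$ after iteration $k$ has density $a_{x,p}/s_p$ with respect to $\nu_x$ if pair $p$ was accepted in that iteration. The density is $(1-a_{x,p})/r_p$ if pair $p$ was rejected, and $1$ if chain $x$ was idle.*

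*(ii) For each $x$, the one or two functions $a_{x,p}-s_p$ are linearly independent in $L^\infty(\nu_x)$.*

*Proof.* In chain $x$, put $V=\widetilde U-\beta_x\sigma^2$. The law of $(U,V-U)$ is proportional to $e^{-\beta_xV}$ times $\omega\otimes\mathcal N(0,\sigma^2)$. Rule (1) is the Metropolis rule for the energy $V$.

(i) By A2, the energies drawn in iteration $k$ are independent of the selected pairs. They affect later outcomes only through the outcomes of iteration $k$. It therefore suffices to condition on the outcome of the pair containing $x$. The idle and rejected cases follow from Bayes' rule. On acceptance, detailed balance gives the incoming energy the same law as the outgoing one.

(ii) Let $\widetilde F$ be the distribution function of $V$ in chain $x$. Let $\widetilde a_+(v)$ and $\widetilde a_-(v)$ be the acceptance probabilities of pairs $x$ and $x-1$ given $V=v$. Differentiating under the integral gives
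$$\widetilde a_+'(v)=c_+e^{\delta_xv}\big(1-\widetilde F(v)\big),\qquad \widetilde a_-'(v)=-c_-e^{-\delta_{x-1}v}\widetilde F(v),$$
with constants $c_\pm>0$.

Suppose $\alpha_+a_{x,x}+\alpha_-a_{x,x-1}$ is constant $\nu_x$-almost everywhere. By continuity it is constant on the interval $\operatorname{supp}\omega$. Then $\alpha_+\widetilde a_++\alpha_-\widetilde a_-$ is constant on the support of $V$. This is immediate for $\sigma=0$, and follows from completeness of the Gaussian location family for $\sigma>0$. On the interior of that support,
$$\alpha_+c_+\big(1-\widetilde F(v)\big)=\alpha_-c_-e^{-(\delta_x+\delta_{x-1})v}\widetilde F(v).$$
Let $v$ tend to the lower end of the support. By A1, $V$ is bounded below or has a Gaussian lower tail, so the right side tends to zero. Thus $\alpha_+=0$, and then $\alpha_-=0$. For $x\in\{1,P\}$ there is only one function, and the same reduction shows that it is not constant. ∎

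### A.3 The lower bound

*Proof of Theorem 1.* DEO has $\varphi_p=1/2$, so equality follows from (2). For the inequality we may assume $R>0$.

**Step 1: a stationary particle.** For each particle, let $d_k\in\{-1,0,1\}$ be the direction of the swap offered in iteration $k$, with $d_k=0$ if it is idle. Let $e_k$ be the pair involved and $A_k$ the acceptance indicator, so that $I_k=I_{k-1}+d_kA_k$.

Choose a particle and a time $k\le n$ uniformly, and move that time to the origin. The letters $(I_k,d_k,e_k,A_k)$ take finitely many values. Along a subsequence of the chosen horizons, their finite-dimensional laws therefore converge to those of a stationary two-sided process. For the rest of the proof, $\mathbb P$ and $\mathbb E$ refer to this process.

Let $\mathcal F_k$ be generated by the letters up to time $k$ together with $d_{k+1}$. Identities between cylinder probabilities pass to the limit, so
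$$f_p:=\mathbb P(e_1=p)=\frac{2\varphi_p}P,\qquad \mathbb P(A_1=1\mid\mathcal F_0)=s_p\ \text{ on }\{e_1=p\}.\tag{6}$$
Stationarity gives $\mathbb E[d_1A_1;e_1=p]=0$. By (6), each direction of pair $p$ is therefore attempted with probability $f_p/2$.

Let $N_k$ indicate that the particle visits $\{1,P\}$ at some time $\ge k$ and that the first such visit is to chain 1. Then $N_0=N_1$ unless $I_0\in\{1,P\}$. Since $\mathbb E N_0=\mathbb E N_1$,
$$j:=\mathbb P(I_0=P,N_1=1)=\mathbb P(I_0=1,N_1=0).\tag{7}$$
Descents of length at most $\ell$ are cylinder events. In $n$ iterations, each particle completes at most $n/\ell$ longer ones. Letting $n\to\infty$ and then $\ell\to\infty$ shows that $j=R/P=1/T$.

**Step 2: acceptance given the future.** Fix a word $w$ as in Lemma 1, and put $x=w_0$. For $a\in\{0,1\}$ let
$$Q_{p,a}=\mathbb P\big(e_1=p,\ A_1=a,\ (I_1,\dots,I_{1+\ell})=w\big).$$
Lemma 1 and Lemma 2(i) give, for every bounded $g$,
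$$\sum_{p}\Big(\frac{Q_{p,1}}{s_p}-\frac{Q_{p,0}}{r_p}\Big)\int g\,(a_{x,p}-s_p)\,d\nu_x=0,$$
where $p$ ranges over the pairs containing $x$. By Lemma 2(ii), $Q_{p,0}=\rho_pQ_{p,1}$.

Sum over the words that start at $x$, avoid $P$ and end at their first visit to 1. This gives
$$\mathbb E[N_1;e_1=p,I_1=x,A_1=0]=\rho_p\,\mathbb E[N_1;e_1=p,I_1=x,A_1=1].\tag{8}$$
The identity also holds for $x=P$, where both sides vanish.

**Step 3: the flow through a pair.** Pathwise,
$$N_11_{\{I_1\le p\}}-N_01_{\{I_0\le p\}}=-N_1d_1A_11_{\{e_1=p\}}-1_{\{I_0=1,N_1=0\}}.$$
Taking expectations gives $\mathbb E[N_1d_1A_1;e_1=p]=-j$.

For given $e_1$ and $I_1$, the direction $d_1$ has opposite signs on acceptance and on rejection. So (8) gives $\mathbb E[N_1d_1(1-A_1);e_1=p]=\rho_pj$. Define
$$\chi_p=d_1\Big(\frac{1-A_1}{r_p}-\frac{A_1}{s_p}\Big)1_{\{e_1=p\}}.$$
The last two identities and (6) yield
$$\mathbb E[\chi_p\mid\mathcal F_0]=0,\qquad \mathbb E\chi_p^2=\frac{f_p}{r_ps_p},\qquad \mathbb E[N_1\chi_p]=\frac{2j}{s_p}.\tag{9}$$

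**Step 4: the total fluctuation.** Put $q_k=\mathbb E[N_k\mid\mathcal F_k]$ and $\bar q=\mathbb E[N_1\mid\mathcal F_0]$. We have $q_0=1$ on $\{I_0=1\}$ and $q_0=0$ on $\{I_0=P\}$. Stationarity and (7) give
$$\mathbb E(q_1-q_0)^2=2\mathbb E[q_0(q_0-q_1)]=2\mathbb E[q_0(N_0-N_1)]=2j .$$
By orthogonality,
$$2j=\mathbb E(q_1-\bar q)^2+\mathbb E(\bar q-q_0)^2.\tag{10}$$

By (9), $\mathbb E[(q_1-\bar q)\chi_p]=2j/s_p$. In particular $f_p>0$, and Cauchy–Schwarz gives
$$\mathbb E[(q_1-\bar q)^2;e_1=p]\ge\frac{4\rho_pj^2}{f_p}.$$

The disjoint events $\{I_0=1,d_1=1\}$ and $\{I_0=P,d_1=-1\}$ have probabilities $f_1/2$ and $f_{P-1}/2$. By (7), the integrals of $\bar q-q_0$ over them are $-j$ and $j$. Applying Cauchy–Schwarz on each event and substituting into (10), we obtain
$$2j\ \ge\ 4j^2\sum_p\frac{\rho_p}{f_p}+\frac{2j^2}{f_1}+\frac{2j^2}{f_{P-1}}.$$
Divide by $2j^2$, and use $T=1/j$ and $f_p=2\varphi_p/P$. ∎

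### A.4 Comparison with DEO and windows

*Proof of Corollary 1.* The first two claims follow from (5) with $\varphi_p\le1$ and $\varphi_p\le1/2$, respectively.

Attempted pairs are disjoint, so $\varphi_p+\varphi_{p+1}\le1$ and hence $1/\varphi_p+1/\varphi_{p+1}\ge4$. Grouping consecutive pairs gives $\sum_p1/\varphi_p\ge2P-3$. Under equi-acceptance,
$$T\ge P\big(1+(2P-3)\rho\big)=T_{\rm DEO}-P/s.$$

In DEO$_W$, an active pair makes $(1-r^W)/s$ attempts per window on average, so $\varphi_p=(1-r^W)/(2Ws)$. Consistency would require
$$T_W\ge2WP\,\frac{1+(P-2)r}{1-r^W}.$$
By (3), $T_W$ is the same expression with $r^W$ in place of $r$ in the numerator. This is strictly smaller when $W\ge2$ and $P\ge3$. ∎

## Appendix B: Approximation error of arbitrary schemes

We build a realization whose tape fluctuates like a random walk under $\pi_1$, but also registers the descents of its particle.

### B.1 Two technical lemmas

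**Lemma 3.** *There is a function $\psi:\mathbb R\to\{1,\dots,P\}$ such that $h(p)=\nu_p(\psi)$ satisfies $h(P)-h(1)\ge(P-1)\eta$, and $\nu_p(\psi-p=z)\le(1-\eta)^{|z|}$ for all $p$ and $z\in\mathbb Z$.*

*Proof.* Write $d\nu_{p+1}/d\nu_p=e^{\delta_p(u-c_p)}$. Then $-c_p$ is the slope of the chord of the convex function $\beta\mapsto\log\int e^{-\beta u}\omega(du)$ over $[\beta_{p+1},\beta_p]$. So $c_p$ is nondecreasing in $p$. Put $\psi(u)=1+\#\{l:u>c_l\}$. Then
$$h(p+1)-h(p)=\sum_l\big[\nu_{p+1}(u>c_l)-\nu_p(u>c_l)\big].$$
Every term is nonnegative, and the term $l=p$ equals $\|\nu_p-\nu_{p+1}\|_{\rm TV}\ge\eta$.

By the monotone likelihood ratio, $\nu_l(u>c)/\nu_{l+1}(u>c)$ is nonincreasing in $c$. At $c=c_l$ it is at most $1-\eta$. For $z\ge1$ with $p+z\le P$, take $c=c_{p+z-1}$ and multiply these ratios over $l=p,\dots,p+z-1$. This gives $\nu_p(\psi\ge p+z)\le(1-\eta)^z$. The lower tail is symmetric. ∎

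For $D>0$, let $\operatorname{osc}(z)$ be the largest number of disjoint blocks of consecutive entries of a sequence $z$ whose sums all have absolute value at least $D$.

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_\ell$ be martingale differences with conditional second moments at most $v$. If $\ell\le mD^2/(32v)$, then $\mathbb P(\operatorname{osc}(\zeta)\ge m)\le e^{-m/8}$.*

*Proof.* Extend $\zeta$ by zeros and let $S_t$ be its partial sums. Put $t_0=0$, and let $t_{a+1}$ be the first $t>t_a$ with $|S_t-S_{t_a}|\ge D/2$. Each block counted by $\operatorname{osc}$ contains some $t_a$. Hence $\operatorname{osc}(\zeta)\ge m$ implies $t_m\le\ell$.

Call a gap $t_{a+1}-t_a$ *long* if it exceeds $D^2/(8v)$ or if $t_{a+1}=\infty$. By Doob's inequality, each gap is long with conditional probability at least $1/2$. If $t_m\le\ell$, at most $m/4$ of the first $m$ gaps are long. By Hoeffding's inequality this has probability at most $e^{-m/8}$. ∎

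### B.2 The trade-off

*Proof of Theorem 2.* Fix a large integer $m$, and put
$$\kappa=\Big\lceil\frac2\eta\Big\rceil,\qquad v=\frac8{\eta^2},\qquad D=\frac{(P-1)\eta}{2\kappa},\qquad \ell=\Big\lfloor\frac{mD^2}{32v}\Big\rfloor .$$
Since $\kappa\le3/\eta$,
$$\lim_{m\to\infty}\frac{4\kappa m}\ell=\frac{4096\,\kappa^3}{\eta^4(P-1)^2}<\frac C{P^2}.\tag{11}$$

**Step 1: the realization.** Let $\gamma(z)\propto(1-\eta)^{|z|}$ be a probability on $\mathbb Z$. It has mean zero and variance at most $2/\eta^2$. Let $\mu_p$ be the law of $\psi-p$ under $\nu_p$. By Lemma 3, $\mu_p\le\kappa\gamma$, so $\gamma_p=(\kappa\gamma-\mu_p)/(\kappa-1)$ is a probability.

Use states $(y,z_1,\dots,z_\ell)\in\mathbb R\times\mathbb Z^\ell$, with $U=y$ and $\lambda=\omega\otimes\gamma^{\otimes\ell}$. The kernel $K_p$ deletes the oldest tape entry and appends
$$Z=B\,(\psi(y)-p)+(1-B)\,G,$$
where $B\sim{\rm Bernoulli}(1/\kappa)$ and $G\sim\gamma_p$ are fresh. It then redraws $y\sim\nu_p$. If $y\sim\nu_p$, then $Z\sim\gamma$. So $K_p$ preserves $\pi_p$ and satisfies A2.

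Let $E$ be the set of states whose tape has $\operatorname{osc}\ge m$. Lemma 4 gives $\pi_1(E)\le e^{-m/8}$.

**Step 2: what the tape records.** Fix a particle. Let $Z_k$ be the entry made from $Y_k$. It is written in iteration $k+1$, in chain $I_k$. Then
$$Z_k=\zeta_k+B_k\big(h(I_{k-1})-h(I_k)\big),\tag{12}$$
where
$$\zeta_k=B_k\big(\psi(Y_k)-h(I_{k-1})\big)+\Big[B_k\big(h(I_k)-I_k\big)+(1-B_k)G_k\Big].$$

Condition on the energies and permutations through iteration $k-1$, and on $(B_t,G_t)_{t<k}$. Since $Y_k\sim\nu_{I_{k-1}}$ and $\mu_p\le\kappa\gamma$, the first term of $\zeta_k$ has mean zero and second moment at most $\operatorname{Var}\gamma$.

Given also $I_k=p$, the bracket has the law of the mixture $\gamma=\mu_p/\kappa+(1-1/\kappa)\gamma_p$ with the component $\mu_p$ collapsed to its mean. It therefore has mean zero and second moment at most $\operatorname{Var}\gamma$. Thus the $\zeta_k$ are martingale differences with conditional second moments at most $4\operatorname{Var}\gamma\le v$.

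**Step 3: fast particles are detected.** Call an iteration $k>\ell$ *fast* if the particle in chain 1 after it has at least $4\kappa m$ descents whose steps all lie in $\{k-\ell,\dots,k-1\}$. These are the steps recorded on its tape.

Over a descent, the increments $h(I_{t-1})-h(I_t)$ sum to $h(P)-h(1)\ge2\kappa D$. Call the descent *marked* if $\sum_tB_t(h(I_{t-1})-h(I_t))\ge2D$.

Given all energies and permutations, the $B_t$ are independent. Generate them by giving each step one of $\kappa$ colours uniformly, with $B_t=1$ for the first colour. Some colour receives at least a $1/\kappa$ share of the sum. By symmetry, each descent is marked with probability at least $1/\kappa$, independently of the others. By Chernoff's bound, $4\kappa m$ descents include at least $2m$ marked ones, except with probability $e^{-m/2}$.

By (12), each marked descent has $|\sum Z_t|\ge D$ or $|\sum\zeta_t|\ge D$. Hence $2m$ marked descents force $\operatorname{osc}(Z)\ge m$ or $\operatorname{osc}(\zeta)\ge m$ over the recorded steps. Lemma 4 and a union bound over particles give
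$$\mathbb P(k\text{ is fast})\le\mathbb P(X_k\in E)+(P+1)e^{-m/8}.$$
By (4) and Step 1,
$$\limsup_n\frac1n\sum_{k\le n}\mathbb P(k\text{ is fast})\le b+(P+2)e^{-m/8}.\tag{13}$$

**Step 4: counting descents.** At most one descent ends in each iteration. Consider the descents of one particle that end within a stretch of $\ell$ iterations after time $\ell$. All but the first $4\kappa m+1$ of them end in fast iterations. Therefore
$$R\le b+(P+2)e^{-m/8}+\frac{P(4\kappa m+1)}\ell .$$
Letting $m\to\infty$ and using (11) gives $R\le b+C/P$.

**Step 5: sharpness.** Toss one coin at the start. With probability $1-\varepsilon$, run DEO. Otherwise, in every iteration move the state of chain 1 to chain $P$ and every other state down by one chain. This rotation completes one descent per iteration. The scheme has $b\le\varepsilon$ and $R=\varepsilon+(1-\varepsilon)P/T_{\rm DEO}$.

This rate is at least $\max\{\varepsilon,P/T_{\rm DEO}\}$. The last claim now follows from (2) and $\eta\ge r/2$. ∎

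### B.3 Window-wise corrections

*Proof of Corollary 2.* By A2, the attempts succeed independently, with probabilities that depend only on the pair. These probabilities are positive because $T<\infty$. At window boundaries, the position and direction of a particle therefore form a finite irreducible Markov chain.

By the ergodic theorem, the number of its descents in $\ell$ consecutive iterations, divided by $\ell$, tends to $1/T$ in probability. The convergence is uniform in the starting time. Since $1/T>C/P^2$, (11) and a union bound over particles give
$$\inf_{k>\ell}\mathbb P(k\text{ is fast})\to1\qquad(m\to\infty).$$
Then (13) gives $b=1$. ∎

## Appendix C: Analysis of the two-mode example

*Proof of Theorem 3.* We bound a selection effect by mutual information, in the manner of Russo and Zou (2016).

**Step 1: one attempt.** Given the modes and the past, pair $p$ is accepted with probability $s(t)$, where $t=u(M_{p+1}-M_p)/2\in\{0,\pm u\}$ and
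$$s(t)=\mathbb E\big[1\wedge e^{t+\xi}\big],\qquad \xi\sim\mathcal N(-\delta^2,2\delta^2).$$
This function is smooth, with $s(0)=s$ and $s(t)=e^ts(-t)$. Hence $s'(0)=s/2$.

With one mode fixed, the two values of the other give acceptance probabilities that differ by $(1+o(1))su/2$. The Kullback–Leibler divergence of either Bernoulli law from their midpoint is at most
$$J=(1+o(1))\frac{(su/4)^2}{2sr}=(1+o(1))\frac{u^2}{32\rho}.$$

**Step 2: all attempts.** The draws $M^{(i)}$ are independent fair signs. Let $O_i$ consist of the seed, all other draws, and all outcomes through iteration $n$. Reveal the seed and the other draws first, and then the outcomes in order.

An attempt that does not involve draw $i$ carries no conditional information about $M^{(i)}$. An attempt that involves it carries at most $J$. At most $P$ draws take part in attempts in each iteration, so the chain rule gives
$$\sum_i\mathrm I(M^{(i)};O_i)\le nPJ .$$

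Pinsker's inequality gives $\mathbb E\big[\mathbb E(M^{(i)}\mid O_i)^2\big]\le2\,\mathrm I(M^{(i)};O_i)$. Since $L_i$ is determined by $O_i$, Cauchy–Schwarz yields
$$\Big(\sum_{k\le n}\mathbb E\,M(X_k)\Big)^2=\Big(\sum_i\mathbb E\big[L_i\,\mathbb E(M^{(i)}\mid O_i)\big]\Big)^2\le2nPJ\ \mathbb E\sum_iL_i^2 .$$
Thus $\mu^2\le2PJ\,\Gamma$, which is the first claim.

**Step 3: the optimal window.** Given the past, each attempt is rejected with probability at most $r+O(1/P)$. In DEO$_\star$, an active pair therefore fails for a whole window with probability at most
$$\big(r+O(1/P)\big)^W\le\frac{1+o(1)}{P\log P}.$$

Start a *trial* when a draw is in chain 1, and let the current window finish. The draw is then in chain 1, or it has just moved to chain 2. If it swaps in each later window in which its pair is active, it moves straight to chain $P$ and is discarded. This needs at most $P-1$ successful windows, so for large $P$ it has conditional probability at least $1/2$.

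Otherwise, end the trial at the first failed window, and start a new one when the draw is next in chain 1. Each trial includes at most $3W$ iterations in chain 1. From any visit, the expected remaining time in chain 1, including that visit, is therefore at most $6W$.

Finally, $L_i^2$ is at most twice the sum of the remaining times over the visits of draw $i$. Hence $\mathbb E\sum_iL_i^2\le12Wn$, and $\Gamma\le12W=O(\log P)$. ∎
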